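\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\bv}{\mathbf v}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\wk}{\mathrm{weak}}
\allowdisplaybreaks
\title{Random Access Channel Coding With Input Schedules: Shorter Epochs, and Second-Order Optimality for Regular Channels at Small Error Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a finite-alphabet, permutation-invariant random access channel on which an unknown number $k\le K$ of transmitters share one codebook of size $M$, and the receiver must decode at time $n_k$. The achievability theorem of Yavas, Kostina, and Effros uses one input distribution for all $k$. When the best input depends on $k$, the decoding times compete with one another. We study this trade-off through the mean epoch length $\sum_k\pi_kn_k$, for fixed $K$ and positive activity probabilities $\pi_k$. A backward recursion selects an input distribution for each interval between decoding times. If the resulting decoding times increase with $k$, as they do on friendly channels, a deterministic code attains mean epoch length $A\log M+B\sqrt{\log M}+o(\sqrt{\log M})$ with explicit $A$ and $B$. The coefficient $A$ is then optimal in the limit of vanishing errors, and it can be smaller than that of the best single input distribution by an arbitrarily large factor. The central result is a converse showing that no code improves on $A$ or $B$ at fixed error probabilities. It further assumes that the output provides an unbiased estimate of the input counts, that the recursion has unique nondegenerate maximizers with positive output probabilities and dispersions, and that the error probabilities are small and not exponentially far apart. We show that the required smallness cannot be independent of the channel and of $\pi$.
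\end{abstract}

\section{Introduction}
A device that contacts an access point rarely knows how many others are doing the same. The number matters. A lone device should use the channel aggressively, while a device in a crowd should often stay silent. Rateless codes let the receiver adapt the length of a transmission to the load, but all loads must still be served by prefixes of the same codewords. Symbols designed for a light load delay decoding under a heavy one, and conversely.

Yavas, Kostina, and Effros \cite{yke} formalize rateless coding for the random access channel (RAC), building on the common-codebook model of Polyanskiy \cite{pol}. Their main theorem states that, for a fixed input distribution $P$ satisfying several assumptions, $k$ active transmitters can be decoded at time $n_k$ with error probability $\epsilon_k$, simultaneously for all $k\le K$, if
\begin{equation}\label{eq:yke}
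k\log M\le n_kI_k(P)-\sqrt{n_kV_k(P)}\,Q^{-1}(\epsilon_k)-\tfrac12\log n_k+O(1).
\end{equation}
Here $I_k$ and $V_k$ are the mutual information and dispersion of the $k$-transmitter multiple access channel (MAC). The bound is first-order optimal when one $P$ achieves the sum capacity of every MAC. For other channels, \cite[Secs.~V-B and VII]{yke} discusses how to choose $P$ and suggests varying it along the codeword, but leaves the optimal trade-off open.

\subsection{Our Contributions and Related Works}
We work with finite alphabets and fixed $K$, and prove three results.

First, we extend \eqref{eq:yke} to \emph{schedules}, which change the input distribution at each decoding time (Theorem~\ref{thm:ach}). The schedule need only produce decoding times that increase with $k$. The theorem also reduces the dispersion and dispenses with the interference assumption of \cite{yke}. Its codes are deterministic, which answers a question from \cite[Sec.~II-C]{yke} for finite alphabets and large $M$.

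Second, we give a recursion for the schedule that minimizes the mean epoch length. When its decoding times increase with $k$, this schedule is first-order optimal as the errors vanish (Theorem~\ref{thm:mean}). The gain over \eqref{eq:yke} is not bounded by any constant factor (Example~\ref{ex:or}).

Third, for the regular channels of Definition~\ref{def:reg} and error probabilities satisfying the smallness condition \eqref{eq:small}, we determine the minimum mean epoch length up to second order (Theorem~\ref{thm:main}). The converse covers all codes in the model, including those with common randomness.

Later work on the RAC gives achievability bounds for Gaussian noise \cite{ykeg} and for additive non-Gaussian noise \cite{wang}. The constant-composition dispersion that we use is due to Scarlett, Martinez, and Guill\'en i F\`abregas \cite{smg}. Deterministic random access \emph{source} codes are obtained by a different argument in \cite{cek}.

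On the converse side, Kosut \cite{kosut} bounds the second-order term of the MAC by $O(\sqrt n)$. Tan \cite{tan} finds that term at the corner points of the two-user Gaussian MAC. The closest work is that of Yavas and Tan \cite{yt}, who find the second-order weighted sum rate of two-user discrete MACs, for all error probabilities, under uniqueness and identifiability conditions. These converses concern one MAC operated near the boundary of its capacity region. In our problem every MAC may operate strictly inside its capacity region (Example~\ref{ex:adder}), so applying a MAC converse to each $k$ does not even give the first-order term. The loss comes from sharing one codebook among $K$ channels.

Our converse has three ideas in common with \cite{tan,yt}: passing to a subcode that keeps the inputs independent, splitting the codebook according to a few exceptional directions, and inferring properties of the inputs from the output. To treat all loads at once, and interactions among more than two codewords, we use a self-improving moment inequality, a median argument that exploits identical encoding, and the method of moments.

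\subsection{Paper Organization}
Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:code} constructs the code, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:disc} shows why the error probabilities must be restricted. Section~\ref{sec:concl} concludes.

\section{Problem Setup}\label{sec:setup}
Logarithms are natural, $[k]=\{1,\dots,k\}$, and $N\triangleq\log M$. The Euclidean norm of a vector, matrix, or tensor is $|\cdot|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. We write $x^+=\max\{x,0\}$, and $\mathbf e_x$ for the point mass at $x$. The standard normal density and tail function are $\varphi$ and $Q$.

\subsection{Assumptions on the Channel}
A RAC is a family of memoryless channels $\cW_k(y|x_{[k]})$, $0\le k\le K<\infty$. The input alphabet $\cX$ is finite and contains a silence symbol $0$. The finite set $\cY_k$ consists of the outputs that $\cW_k$ can produce. As in \cite{yke}, each $\cW_k$ is invariant under permutations of its inputs, and $\cW_s(\cdot|x_{[s]})=\cW_k(\cdot|x_{[s]},0^{k-s})$ for $s<k$. The output distribution under total silence is $q_0$. We assume that $\cW_1$ has positive capacity.

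\subsection{Code Definition}
\begin{definition}[\cite{yke}]
An $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code has decoding times $n_0<\dots<n_K$, one codebook $\{x(w):w\in[M]\}$ of length $n_K$, and decoders $\mathsf g_0,\dots,\mathsf g_K$. Decoder $\mathsf g_k$ maps the first $n_k$ outputs to a list of $k$ messages or to an erasure. Suppose that $k$ transmitters send independent uniform messages $W_1,\dots,W_k$. Then, with probability at least $1-\epsilon_k$, all earlier decoders erase and $\mathsf g_k$ returns these messages in some order. The codebook and decoders may depend on common randomness. If they do not, the code is \emph{deterministic}.
\end{definition}

The receiver ends the epoch with one bit of feedback when it decodes. Let $\pi_k$ be the probability that $k$ transmitters are active, with $\pi_k>0$ for $k\ge1$. The minimum mean epoch length is
\[
\bar n^*(M,\boldsymbol\epsilon)\triangleq\min\Big\{\sum_{k=0}^K\pi_kn_k:\text{ an }(M,\{(n_k,\epsilon_k)\}_{k=0}^K)\text{ code exists}\Big\}.
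\]
This is the mean of the scheduled decoding time. As $\pi$ varies, it describes the supporting hyperplanes of the set of achievable decoding times.

\subsection{Information Density Definitions}
Let $X_1,\dots,X_k$ be i.i.d.\ with distribution $P$, and let $Y_k\sim q_k^P$ be the output. The information density
\[
\imath_k^P(x_{[k]};y)\triangleq\log\frac{\cW_k(y|x_{[k]})}{q_k^P(y)}
\]
has mean $I_k(P)$ and variance $V_k(P)$. Define
\begin{align*}
a_k^P(x)&\triangleq\E[\imath_k^P\mid X_1=x]-I_k(P),\\
f_k^P(x_{[k]},y)&\triangleq\imath_k^P(x_{[k]};y)-I_k(P)-\sum_{i=1}^ka_k^P(x_i),\\
\tilde V_k(P)&\triangleq\Var[f_k^P]=V_k(P)-k\Var[a_k^P(X_1)].
\end{align*}
The function $f_k^P$ has conditional mean zero given any single input.

\subsection{Assumptions on the Input Distributions}
Segment $1$ consists of the times $1,\dots,n_1$, and segment $j\ge2$ of the times $n_{j-1}+1,\dots,n_j$. The length of segment $j$ is $\ell_j$. A \emph{schedule} is a list of distributions $P_1,\dots,P_K$ with $I_k(P_k)>0$ for all $k$. It delivers the mean information
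\[
\mu_k\triangleq\sum_{j\le k}\ell_jI_k(P_j)
\]
by time $n_k$. Its normalized decoding times are defined by $\tau_0=0$ and
\begin{equation}\label{eq:tau}
\sum_{j\le k}(\tau_j-\tau_{j-1})I_k(P_j)=k,\qquad k\in[K].
\end{equation}
The schedule is \emph{ordered} if $\tau_1<\dots<\tau_K$.

The weak inequality in the next lemma is due to Malyutov and Mateev \cite{mm}. Strictness is shown in \cite[Lemma~2]{yke} under an interference assumption. Appendix~\ref{app:order} shows that this assumption is not needed.

\begin{lemma}\label{lem:order}
For i.i.d.\ inputs with distribution $P$ and $1\le s<k$,
\[
I(X_{[s]};Y_k\mid X_{s+1},\dots,X_k)\ge\frac skI_k(P).
\]
The inequality is strict if $I_k(P)>0$.
\end{lemma}

The friendliness assumption of \cite{yke} gives $I_{k-1}(P)\ge I(X_{[k-1]};Y_k|X_k)$. If it holds for each $P_j$, then $I_k(P_j)/k\le I_{k-1}(P_j)/(k-1)$ by Lemma~\ref{lem:order}, with strict inequality for $j=k-1$. Induction in \eqref{eq:tau} then shows that the schedule is ordered.

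\section{Main Result}\label{sec:main}
\subsection{An Asymptotic Achievability Result}
\begin{theorem}[Achievability]\label{thm:ach}
Fix an ordered schedule and $\epsilon_0,\dots,\epsilon_K\in(0,1)$. There are constants $c_0,c_1$ with the following property. Let $n_0=\lceil c_0\log N\rceil$ and $n_k=\tau_kN+o(N)$ for $k\in[K]$. For all large $M$, a deterministic $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code exists in each of two cases.

(a) For every $k\in[K]$,
\[
k\log M\le\mu_k-\Big(\sum_{j\le k}\ell_j\tilde V_k(P_j)\Big)^{1/2}Q^{-1}(\epsilon_k)-c_1N^{1/3}.
\]

(b) For every $k\in[K]$, we have $V_k(P_k)>0$, $q_k^{P_1}\ne q_0$, and
\[
k\log M\le\mu_k-\Big(\sum_{j\le k}\ell_jV_k(P_j)\Big)^{1/2}Q^{-1}(\epsilon_k)-c_1.
\]
\end{theorem}

\subsection{The Optimal Schedule}
A symbol in segment $j$ serves only the loads $k\ge j$. Accordingly, define $\alpha_K,\alpha_{K-1},\dots,\alpha_1$, in this order, by
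\begin{equation}\label{eq:rec}
\max_PG_j(P)=\sum_{k\ge j}\pi_k,\qquad G_j(P)\triangleq\sum_{k\ge j}\alpha_kI_k(P).
\end{equation}
The left side is convex, nondecreasing, and unbounded in $\alpha_j\ge0$, and equals $\sum_{k>j}\pi_k$ at zero. Hence there is a unique solution $\alpha_j>0$. Let $P_j$ maximize $G_j$. Since $\alpha_jI_j(P_j)\ge\pi_j$, these maximizers form a schedule, and for any decoding times
\begin{equation}\label{eq:id}
\sum_{k\ge1}\pi_kn_k=\sum_j\ell_jG_j(P_j)=\sum_k\alpha_k\mu_k .
\end{equation}
Put $A\triangleq\sum_kk\alpha_k$. When this schedule is ordered, also put
\[
v_k\triangleq\sum_{j\le k}(\tau_j-\tau_{j-1})\tilde V_k(P_j),\qquad B\triangleq\sum_{k=1}^K\alpha_k\sqrt{v_k}\,Q^{-1}(\epsilon_k).
\]

\begin{theorem}\label{thm:mean}
For every RAC and all $\epsilon_0,\dots,\epsilon_K\in(0,1)$,
\[
\bar n^*(M,\boldsymbol\epsilon)\ge N\sum_{k=1}^K(1-\epsilon_k)k\alpha_k-O(1).
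\]
If the maximizers in \eqref{eq:rec} form an ordered schedule, then deterministic codes achieve
\[
\bar n^*(M,\boldsymbol\epsilon)\le AN+B\sqrt N+O(N^{1/3}).
\]
\end{theorem}

\subsection{A Matching Converse}
\begin{definition}\label{def:reg}
A RAC is \emph{regular} for $\pi$ if the following hold.
\begin{itemize}
\item[(R1)] There is a function $\phi:\cY_K\to\mathbb R^{\cX}$ with $\E[\phi(Y_K)\mid X_{[K]}=x_{[K]}]=\sum_i\mathbf e_{x_i}$ for all $x_{[K]}$.
\item[(R2)] For some $c>0$ and all $j$ and $P$, $G_j(P)\le G_j(P_j)-c|P-P_j|^2$. Also, $q_k^{P_j}$ is positive on $\cY_k$ for $j\le k$.
\item[(R3)] The schedule $P_1,\dots,P_K$ is ordered, and every $v_k$ is positive.
\end{itemize}
\end{definition}

Condition (R1) asks for an unbiased estimate, however noisy, of the number of transmitters that sent each letter. It holds, for instance, if the output distributions of the different input multisets are linearly independent. Condition (R2) holds if each $G_j$ has a unique maximizer, with full support and a negative definite Hessian on the simplex. In that case (R2) and (R3) persist under small perturbations of the weights and of the nonzero transition probabilities, since these change $G_j$ little uniformly, and little in $C^2$ near $P_j$.

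\begin{theorem}[Second-order optimality]\label{thm:main}
Let a RAC be regular for $\pi$. There is an $\epsilon^*>0$, depending only on the channel and on $\pi$, such that if $\epsilon_0,\dots,\epsilon_K\in(0,1)$ and
\begin{equation}\label{eq:small}
\epsilon_k\log\frac e{\epsilon_j}\le\epsilon^*\qquad\text{for all }j,k\in[K],
\end{equation}
then
\begin{equation}\label{eq:main}
\bar n^*(M,\boldsymbol\epsilon)=A\log M+B\sqrt{\log M}+o\big(\sqrt{\log M}\big).
\end{equation}
\end{theorem}

In particular, \eqref{eq:main} holds when $\epsilon_1=\dots=\epsilon_K$ is any sufficiently small constant.

\subsection{Comparison With the Existing Achievability Results}
For a constant schedule, Theorem~\ref{thm:ach}(b) gives \eqref{eq:yke} on finite alphabets without common randomness and without the term $-\frac12\log n_k$. We do not pursue the further third-order gain described in \cite[Sec.~V-A]{yke} under a conditional variance condition.

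The main gain is in the first-order term. Any ordered schedule $P_1',\dots,P_K'$ with times $\tau_k'$ satisfies
\[
A=\sum_j(\tau_j'-\tau_{j-1}')G_j(P_j')\le\sum_k\pi_k\tau_k',
\]
with equality only if each $P'_j$ maximizes $G_j$. The bound \eqref{eq:yke} corresponds to $\tau_k'=k/I_k(P)$. Its leading coefficient therefore exceeds $A$ unless one distribution maximizes all of $G_1,\dots,G_K$.

\subsection{Example RACs}
\begin{example}[Unbounded gain]\label{ex:or}
Let $\cX=\{0,1\}$ and $Y_k=\max_iX_i$. For Bernoulli$(p)$ inputs, $I_k=h_2((1-p)^k)$, where $h_2$ is the binary entropy. Every schedule is ordered, because $I(X_{[k-1]};Y_k|X_k)=(1-p)I_{k-1}$. Take $\pi_k$ proportional to $k^{-4}$ on $[K]$. The schedule with $(1-p_k)^k=\frac12$ has $\tau_k\le k^2/\log2$, so $A$ stays bounded as $K$ grows. The leading coefficient given by \eqref{eq:yke} is at least
\[
\max\Big\{\frac{\pi_1}{h_2(p)},\ \frac{\pi_K}{h_2((1-p)^K)}\Big\}.
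\]
This tends to infinity uniformly in $p$: use the first term if $p\le K^{-1/2}$, and the second otherwise.
\end{example}

\begin{example}[Regular channels with competing loads]\label{ex:adder}
Let $\cX=\{0,1\}$. The receiver observes the sum $s$ of the inputs, erased with probability $\delta_s\in(0,1)$. Condition (R1) holds with $\phi(s)=(K-s,s)/(1-\delta_s)$, and $\phi=0$ on erasures.

Suppose first that all $\delta_s$ are equal. Then $I_k$ is a multiple of the entropy $H_k(p)$ of the Binomial$(k,p)$ distribution, whose concavity is classical \cite{so}. We need its curvature. Write $H_k(p)=kh_2(p)-\E\log\binom k{\mathrm{Bin}(k,p)}$ and let $S\sim\mathrm{Bin}(k-2,p)$. For $k\ge2$,
\[
H_k''(p)=-\frac k{p(1-p)}+k(k-1)\E\log\frac{(S+2)(k-S)}{(S+1)(k-S-1)}\le-k\Big(\frac{(1-p)^{k-1}}p+\frac{p^{k-1}}{1-p}\Big),
\]
by $\log(1+x)\le x$ and $\E\frac1{S+1}=\frac{1-(1-p)^{k-1}}{(k-1)p}$. Thus (R2) holds with $P_j=\text{Bernoulli}(\frac12)$. Friendliness holds with equality, and the erasures make each $\tilde V_k$ positive. The channel is therefore regular for every $K$ and $\pi$, and it remains so when the $\delta_s$ are perturbed slightly.

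Now take $K=2$, $\delta_1=\delta_0$, and $\delta_2=\delta_0+\gamma$ with small $\gamma\ne0$. The derivative of $I_1$ vanishes only at $p=\frac12$, whereas
\[
I_2'(\tfrac12)=D(\cW_2(\cdot|1,1)\|q_2)-D(\cW_2(\cdot|0,0)\|q_2)=(1-\log4)\gamma+O(\gamma^2)\ne0,
\]
where $q_2$ is the output distribution at $p=\frac12$. Since $\alpha_1I_1'+\alpha_2I_2'=0$ at $P_1$, neither derivative vanishes there. Hence both MACs operate below their sum capacities, and \eqref{eq:yke} is suboptimal in first order. Moreover, $\tilde V_k(P_1)<V_k(P_1)$ for $k=1,2$, so part (a) of Theorem~\ref{thm:ach} beats part (b) in second order when $\epsilon_k<\frac12$.
\end{example}

\section{The RAC Code and Its Performance}\label{sec:code}
\subsection{Code Design}
\textbf{Encoder design:} The $M$ codewords are drawn independently. In case (b), all symbols are independent, with distribution $P_j$ in segment $j$. We set $P_0=P_1$ in this case.

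In case (a), choose $x$ with $\cW_1(\cdot|x)\ne q_0$, and let $P_0=(1-\rho)\mathbf e_0+\rho\mathbf e_x$. For small $\rho>0$,
\[
q_k^{P_0}=q_0+k\rho(\cW_1(\cdot|x)-q_0)+O(\rho^2)\ne q_0,\qquad k\in[K].
\]
The first $n_0$ symbols are i.i.d.\ $P_0$ and are removed from segment $1$, which costs $O(\log N)$ in the bound. The segments are independent. Segment $j$ is uniform on a type class whose type has the support of $P_j$ and lies within $O(1/N)$ of it. This distribution is at most $N^{O(1)}$ times the i.i.d.\ one.

\textbf{Decoder design:} Fix a small $\delta>0$. At time $n_0$, the receiver declares silence if the output type is within $\delta$ of $q_0$. A set of $r$ distinct messages is \emph{typical} if, in each segment $j\le r$, the joint type of its codewords and the output is within $\delta$ of $P_j^{\otimes r}\cW_r$ and is absolutely continuous with respect to it. At time $n_r$, the receiver looks for a typical $r$-set whose information density, summed over segments $1,\dots,r$, exceeds $rN+\gamma$. It outputs such a set if one exists and erases otherwise. We take $\gamma$ to be a large multiple of $\log N$ in case (a), and $\gamma=0$ in case (b).

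\subsection{Proof of Theorem~\ref{thm:ach}}
If $c_0$ is large, both errors of the test for silence have probability $O(1/N)$. Let $k\ge1$ transmitters be active. A message is repeated with probability at most $K^2/M$, so we consider distinct messages. Call it an \emph{outage} if the transmitted set has information density at most $kN+\gamma$. We first show that all other errors have total probability $O(N^{-1/2})$.

\emph{Transmitted sets.} The transmitted set is atypical with exponentially small probability. Next let $1\le r<k$. If $(X_{[r]},Y_k)$ and $(X_{[r]},Y_r)$ had the same distribution under $P_j$ for every $j\le r$, Lemma~\ref{lem:order} and the chain rule would give $I_r(P_j)\le\frac rkI_k(P_j)$. The first $r$ terms in \eqref{eq:tau} would then sum to at least $k$, which is impossible for an ordered schedule. So for small $\delta$, a proper subset of the transmitted set is typical with exponentially small probability.

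\emph{Partly false sets.} Consider an $r$-set, $r\le k$, with $s$ false messages, $0<s<r$. If it is typical and $\delta$ is small, then by Lemma~\ref{lem:order} the conditional information density of its false codewords, given its true ones, is at least $(s+c)N$ for a constant $c>0$. For i.i.d.\ false codewords, the exponential of this density has mean at most one, whatever the output and the true codewords are. There are at most $2^kM^s$ such sets. By Markov's inequality, their total contribution is at most $N^{O(1)}e^{-cN}$.

\emph{Wholly false sets.} The same argument bounds their contribution by $N^{O(1)}e^{-\gamma}$, which suffices in case (a). Consider case (b). If $q_k^{P_j}\ne q_r^{P_j}$ for some $j\le r$, then the output is compatible with a typical $r$-set only with exponentially small probability. Otherwise, a change of measure bounds the contribution by $M^r\E[e^{-\imath}1\{\imath>rN\}]$, where $\imath$ is the information density with $r$ active transmitters. By \cite[Lemma~47]{ppv}, a sum $\imath$ of independent, uniformly bounded variables with total variance $\sigma^2$ satisfies $\E[e^{-\imath}1\{\imath>b\}]=O(e^{-b}/\sigma)$. The contribution is thus $O(N^{-1/2})$.

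\emph{Outage in case (b).} The Berry--Esseen theorem bounds the outage probability by $\epsilon_k-c_2N^{-1/2}$, where $c_2$ can be made as large as we wish by increasing $c_1$.

\emph{Outage in case (a).} By the choice of types, the information density equals $\mu_k+\sum_tf(X_t,Y_t)+O(1)$. Here $X_t$ lists the $k$ inputs at time $t$, and $f=f_k^{P_j}$ in segment $j$. We couple this sum to an i.i.d.\ one.

Fix a segment, of length $\ell$ and distribution $P$. For each transmitter, draw an i.i.d.\ $P$ sequence, and choose uniformly among the sequences of the required type that are closest to it in Hamming distance. By symmetry, the result is uniform on the type class. Let $X_t'$ denote the i.i.d.\ inputs, so that $\bbP[X_t\ne X_t']=O(N^{-1/2})$. Couple the outputs so that $Y_t=Y_t'$ when $X_t=X_t'$.

Given all inputs, $\sum_t[f(X_t,Y_t)-f(X_t',Y_t')]$ has a variance whose expectation is $O(\sqrt N)$. Its conditional mean is $\sum_th_t$, where $h_t=F(X_t)-F(X_t')$ and $F(x)=\E[f|X=x]$. Now condition only on the joint type of each transmitter's two sequences. The $k$ sequences of pairs are then in independent, uniformly random orders.

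Since $F$ has mean zero given any single input, $\E[h_t|\text{types}]=O(N^{-2}+\max_i|P_i'-P|^2)$, where $P_i'$ is the type of the $i$th i.i.d.\ sequence. The sum of these means is $O(1)$ in $L^2$. As in Latin hypercube sampling \cite{stein}, the conditional covariance of $h_s$ and $h_t$, $s\ne t$, is
\[
\sum_{\emptyset\ne S\subseteq[k]}\Big(\frac{-1}{\ell-1}\Big)^{|S|}\sigma_S^2,
\]
where $\sigma_S^2$ are the variances of the Hoeffding components of $h_t$. This follows by tensorizing the covariance formula for two draws without replacement. The conditional variance of $\sum_th_t$ is therefore at most $2\ell\,\E[h_t^2|\text{types}]$, which has expectation $O(\sqrt N)$.

Hence the information density equals $\mu_k+\sum_tf(X_t',Y_t')$ plus a remainder with second moment $O(\sqrt N)$. The remainder exceeds $N^{1/3}$ in magnitude with probability $O(N^{-1/6})$. By the Berry--Esseen theorem, the outage probability is at most $\epsilon_k-N^{-1/6}$ when $c_1$ is large. If the variance is zero, the i.i.d.\ sum vanishes and the conclusion is immediate.

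\emph{A single codebook.} For a given codebook, let $F_k$ be the probability of distinct messages and outage, and let $F_k'$ be the probability of the other errors. Changing one codeword changes $F_k$ by at most $k/M$, so $\Var[F_k]\le k^2/M$ by the Efron--Stein inequality. By the inequalities of Chebyshev and Markov, with positive probability
\[
F_k\le\E F_k+M^{-1/3}\quad\text{and}\quad F_k'\le2K\,\E F_k'=O(N^{-1/2})\qquad\text{for all }k\in[K].
\]
For large $c_1$, such a codebook meets all the error constraints. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mean}}
For the upper bound, choose $n_1,\dots,n_K$ successively as the least integers with
\[
\mu_k\ge kN+\sqrt{v_kN}\,Q^{-1}(\epsilon_k)+(c_1+1)N^{1/3}.
\]
Then $n_k=\tau_kN+O(\sqrt N)$, so Theorem~\ref{thm:ach}(a) applies. Identity \eqref{eq:id} gives the bound.

The lower bound is a weighted form of the usual argument for screening designs \cite{mm}. Let $U$ be the common randomness, and let $p_{U,t}$ be the distribution of the $t$th code symbol given $U$. Fano's inequality gives
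\[
(1-\epsilon_k)kN-\log(2\cdot k!)\le I(W_{[k]};Y^{n_k}|U)\le\E\sum_{t\le n_k}I_k(p_{U,t}).
\]
Multiply by $\alpha_k$ and sum over $k$. By \eqref{eq:rec}, the right side is at most $\sum_{k\ge1}\pi_kn_k$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{sec:conv}
Only the lower bound remains. We show that in a nearly optimal code, each information density is asymptotically a Gaussian variable plus a bounded independent shift. The shifts have no net benefit once the loads are weighted by $\alpha_k$.

Throughout, $P_1,\dots,P_K$ are the maximizers in \eqref{eq:rec}, and $N$ is large. The positive constants $C$ and $c$ depend only on the channel and on $\pi$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\boldsymbol\epsilon$ and on the fixed order of a moment or tensor. Let
\[
z_k=Q^{-1}(\epsilon_k),\qquad z=\max_{k\in[K]}z_k,\qquad\beta_k=\alpha_k\sqrt{v_k}/\varphi(z_k).
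\]
We take $\epsilon^*\le Q(1)$, so $z_k\ge1$. Since $\varphi(x)/(2x)\le Q(x)\le\varphi(x)$ for $x\ge1$, condition \eqref{eq:small} implies
\begin{equation}\label{eq:z}
\beta_k\epsilon_k\le C,\qquad z\,\varphi(z_k)\le4\epsilon^*.
\end{equation}
Suppose, for a contradiction, that for some $\delta>0$ and infinitely many $M$ there is a code with
\[
\Theta\triangleq\sum_{k\ge1}\pi_kn_k-AN\le(B-2\delta)\sqrt N.
\]
In particular, $n\triangleq n_K\le CN$.

\subsection{A Subcode in Which Every Message Is Reliable}
We count only the errors of $\mathsf g_k$ when $k$ transmitters are active. For $\cM\subseteq[M]$, let $e_k(\cM)$ be their probability when the messages are i.i.d.\ uniform on $\cM$. Fix a value of the common randomness for which $\sum_k\beta_ke_k([M])\le\sum_k\beta_k\epsilon_k$. Choose a nonempty $\cM$ that minimizes
\[
\sum_k\beta_ke_k(\cM)+N^{-1/4}\log(M/|\cM|).
\]
Write $e_k=e_k(\cM)$, and let $e_k(w)$ be the same probability given $W_1=w$. Comparison with $[M]$ gives $\log(M/|\cM|)=O(N^{1/4})$ and
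\begin{equation}\label{eq:lag}
\sum_k\beta_ke_k\le\sum_k\beta_k\epsilon_k.
\end{equation}
Deleting $w$ from $\cM$ lowers $e_k$ by $k(e_k(w)-e_k)/|\cM|+O(|\cM|^{-2})$. By minimality,
\[
\sum_kk\beta_ke_k(w)\le\sum_kk\beta_ke_k+o(1)\le C.
\]
So $e_k(w)\le C\varphi(z_k)\le C\epsilon^*$.

Lemma~\ref{lem:scale} will fix a constant $\eta\le\frac14$ that depends only on the channel and on $\pi$. We take $\epsilon^*$ small enough that
\begin{equation}\label{eq:max}
e_k(w)\le\eta/2\qquad\text{for all }k\in[K],\ w\in\cM.
\end{equation}
From now on $M$ denotes $|\cM|$, and $N$ and $\Theta$ are redefined accordingly. Then $\Theta\le(B-\delta)\sqrt N$.

\subsection{Decomposition of the Information Densities}
For $t$ in segment $j$, write $P^t=P_j$ and $q_{k,t}=q_k^{P_j}$. Let $\mathbf q_k=\prod_{t\le n_k}q_{k,t}$. With $k$ active transmitters, define
\[
L_k\triangleq\sum_{t\le n_k}\imath_k^{P^t}(X_{[k],t};Y_t)-kN=\sum_{i=1}^ks_k(W_i)+R_k,
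\]
where
\[
s_k(w)\triangleq\frac{\mu_k}k-N+\sum_{t\le n_k}a_k^{P^t}(x_t(w)),\qquad R_k\triangleq\sum_{t\le n_k}f_k^{P^t}(X_{[k],t},Y_t).
\]
The derivative of $I_k$ at $P_j$ in the direction $\mathbf e_x-P_j$ is $ka_k^{P_j}(x)$ for $k\ge j$. Since $P_j$ maximizes $G_j$, we have $\sum_{k\ge j}k\alpha_ka_k^{P_j}(x)\le0$ for all $x$. With \eqref{eq:id}, this gives
\begin{equation}\label{eq:budget}
\sum_kk\alpha_ks_k(w)\le\Theta\qquad\text{for every }w.
\end{equation}

For a uniform message $W$, define the centered codeword and its first two moments by
\[
\xi\triangleq(\mathbf e_{x_t(W)}-P^t)_{t\le n}\in\mathbb R^{[n]\times\cX},\qquad\bar m\triangleq\E\xi,\qquad\Sigma\triangleq\E[\xi\otimes\xi].
\]
The copy of $\xi$ belonging to transmitter $i$ is $\xi_i$. Set $p=N^{1/4}$ and
\[
\Delta\triangleq\sqrt N+\max_k\|s_k(W)\|_p+\sup_{|T|\le1}\|\langle T,\xi\otimes\xi\rangle\|_p,
\]
where $T$ ranges over matrices. Taking $T$ proportional to $\Sigma$ or to $\bv\otimes\bv$ gives
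\begin{equation}\label{eq:basic}
|\Sigma|\le\Delta,\qquad\|\langle\bv,\xi\rangle\|_{2p}\le|\bv|\sqrt\Delta,\qquad|\bar m|^2\le\Delta.
\end{equation}

We also need an output distribution adapted to the code. Let $\bar q_{k,t}$ be the actual distribution of $Y_t$. For a constant $\rho\in(0,1)$, put
\[
r_{k,t}=(1-\rho)\bar q_{k,t}+\rho q_{k,t},\qquad\Psi_k\triangleq\sum_{t\le n_k}\log\frac{r_{k,t}(Y_t)}{q_{k,t}(Y_t)}.
\]
Then
\[
\E[L_k-\Psi_k]=\sum_{t\le n_k}\big[I_k(P^t+\bar m_t)+D(\bar q_{k,t}\|r_{k,t})\big]-kN.
\]
By convexity, the divergence is at most $\rho D(\bar q_{k,t}\|q_{k,t})\le C\rho|\bar m_t|^2$. By (R2), we can fix $\rho$ so small that
\begin{equation}\label{eq:mean}
\sum_k\alpha_k\E[L_k-\Psi_k]\le\Theta-c|\bar m|^2.
\end{equation}

Any function $F_t$ of the inputs at time $t$ has the expansion
\begin{equation}\label{eq:exp}
F_t(X_{[k],t})=\Big\langle F_t,\bigotimes_{i\le k}(P^t+\xi_{i,t})\Big\rangle=\sum_{S\subseteq[k]}\Big\langle F_t^S,\bigotimes_{i\in S}\xi_{i,t}\Big\rangle,
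\end{equation}
where $F_t^S$ is the average of $F_t$ under $P^t$ over the inputs outside $S$. Call a sum $\sum_{t\le n_k}f_t(X_{[k],t},Y_t)$ \emph{balanced} if $|f_t|\le C$ on all possible input--output pairs and $F_t=\E[f_t|X_{[k],t}]$ satisfies
\begin{equation}\label{eq:bal}
\sum_t|F_t^\emptyset|\le C\Delta,\qquad\sum_t|F_t^{\{i\}}|^2\le C\Delta\quad(i\in[k]).
\end{equation}
The sum $R_k$ is balanced because these coefficients vanish. The sum $\Psi_k$ is balanced because its $t$th term is at most $C|\bar m_t|$ in magnitude and $|F_t^\emptyset|=D(q_{k,t}\|r_{k,t})\le C|\bar m_t|^2$.

\subsection{Testing the Output}
Let $\E_1$ denote expectation given $W_1$, and define the norm $\|Z\|_*\triangleq\|(\E_1Z^2)^{1/2}\|_p$. The next lemma is the Verd\'u--Han argument \cite{vh}, applied to each message.

\begin{lemma}\label{lem:test}
Let $\psi$ be a function of $Y^{n_k}$ with $\E_{\mathbf q_k}e^\psi\le2$. Then
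\begin{equation}\label{eq:vh}
\bbP[\psi>L_k+\log N]\le e_k+C/N.
\end{equation}
Moreover, there is a function $u\ge0$ with $\|u(W)\|_p\le Cp$ such that
\begin{equation}\label{eq:cond}
\bbP[\psi>L_k+u(w)\mid W_1=w]\le\eta\qquad\text{for every }w.
\end{equation}
Consequently,
\begin{equation}\label{eq:lin}
\|(\E_1[\psi-L_k])^+\|_p\le Cp+\sqrt\eta\,\|\psi-L_k\|_*.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $Z=e^{\psi-L_k}1\{\text{correct decoding}\}$. Each output is decoded correctly for at most $k!$ message tuples, so $\E Z\le k!\,\E_{\mathbf q_k}e^\psi\le C$. Markov's inequality gives \eqref{eq:vh}. Let $u(W_1)=\log N+\log(1+\E_1Z)$. Then $\E e^{u(W)}\le CN$, which gives $\|u(W)\|_p\le Cp$. The conditional Markov inequality and \eqref{eq:max} give \eqref{eq:cond}. Finally, apply the conditional Cauchy--Schwarz inequality to
\[
\psi-L_k\le u+|\psi-L_k|\,1\{\psi>L_k+u\}.
\]
\end{IEEEproof}

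Our test functions are polynomials of the output. With $K$ active transmitters, (R1) gives
\begin{equation}\label{eq:omega}
\omega\triangleq(\phi(Y_t)-KP^t)_{t\le n}=\xi_1+\dots+\xi_K+\zeta,
\end{equation}
where the blocks $\zeta_t$ are bounded, and are independent and centered given the messages. Under $\mathbf q_K$, the blocks $\omega_t$ themselves are independent, centered, and bounded.

A tensor over $\mathbb R^{[n]\times\cX}$ is \emph{off-diagonal} if it vanishes wherever two time indices coincide. Let $\cT_d$ be the set of symmetric off-diagonal tensors of order $d$ with $|T|\le1$. Write
\[
T(\bv)=\langle T,\bv^{\otimes d}\rangle,\qquad\|T\|_\inj=\sup_{|\bv_1|,\dots,|\bv_d|\le1}\langle T,\bv_1\otimes\dots\otimes\bv_d\rangle.
\]
The following standard facts are derived in Appendix~\ref{app:tensor}. The second rests on Lata{\l}a's inequality \cite{lat}.

\begin{lemma}\label{lem:chaos}
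(i) Passing to the off-diagonal part of a tensor of order $d$ multiplies $\|\cdot\|_\inj$ by at most $d^d$.

(ii) For $T\in\cT_d$ and $\lambda\ge2$,
\[
(\E_{\mathbf q_K}|T(\omega)|^\lambda)^{1/\lambda}\le C_d\big(\lambda^{d/2}\|T\|_\inj+\lambda^{(d-1)/2}\big),
\]
where $C_d$ depends only on $d$ and the channel. In particular, $\E_{\mathbf q_K}e^{cT(\omega)}\le2$ for all $T\in\cT_2$.
\end{lemma}

\begin{lemma}\label{lem:mom}
Every balanced sum $Z$ satisfies $\|Z\|_*\le C\Delta$. Hence $\|L_k\|_*\le C\Delta$. For $T\in\cT_2$, we also have $\|T(\omega)\|_*\le C\Delta$, and
\begin{equation}\label{eq:cm}
\|\E_1R_k\|_p+\big\|\E_1T(\omega)-T(\xi_1)-(K-1)\E T(\xi)\big\|_p\le C|\bar m|\sqrt\Delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given the messages, $Z$ has variance at most $Cn\le C\Delta^2$. Expand its conditional mean by \eqref{eq:exp}. The terms with $|S|\le1$ are controlled by \eqref{eq:basic} and \eqref{eq:bal}. The rest is a bounded number of sums
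\[
\sum_tb_t\prod_{i\in S}\xi_{i,t}(x_i),\qquad|S|\ge2,\quad|b_t|\le C,
\]
with fixed letters $x_i$. Let $i=\min S$. The second moment of such a sum given $W_i$ is a quadratic form in $\xi_i$. Its $(s,t)$ coefficient is at most $C|\Sigma_{(s,x),(t,x)}|$ in magnitude, where $x$ is the letter of another member of $S$. The form thus has a coefficient matrix of norm at most $C\Delta$, and $L^p$ norm at most $C\Delta^2$. This proves the first claim.

Next expand $T(\omega)$ by \eqref{eq:omega}. The terms $T(\xi_i)$ are controlled by the definition of $\Delta$. For $i<i'$, the second moment of $\langle T,\xi_i\otimes\xi_{i'}\rangle$ given $W_i$ is the quadratic form in $\xi_i$ with matrix $T\Sigma T$, and $|T\Sigma T|\le\Delta$. Given the messages, $\langle T,\xi_i\otimes\zeta\rangle$ has second moment at most $C\langle T^2,\xi_i\otimes\xi_i\rangle$, and $T(\zeta)$ has second moment at most $C$. So $\|T(\omega)\|_*\le C\Delta$.

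Finally, all terms containing $\zeta$ have conditional mean zero. Each of the two variables in \eqref{eq:cm} therefore has the form $\langle\bv,\xi_1\rangle+b$ with $|\bv|\le C|\bar m|$ and $|b|\le C|\bar m|^2$. Apply \eqref{eq:basic}.
\end{IEEEproof}

\subsection{Bounding the Fluctuations}
The small factor $\sqrt\eta$ in \eqref{eq:lin} lets us bound $\Delta$ by a fraction of itself.

\begin{lemma}\label{lem:scale}
For a suitable constant $\eta$, we have $\Delta\le Cz\sqrt N$ and $n_k=\tau_kN+O(N^{3/4})$ for all $k\in[K]$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa=\eta^{1/4}$, and suppose that
\begin{equation}\label{eq:sup}
\Theta^++\sqrt N\le\kappa^2\Delta.
\end{equation}
Until $\eta$ is fixed, the constants below do not depend on it. For any $\psi$ as in Lemma~\ref{lem:test} with $\|\psi\|_*\le C\Delta$, inequality \eqref{eq:lin} becomes
\begin{equation}\label{eq:boot}
\|(\E_1[\psi-L_k])^+\|_p\le C\kappa^2\Delta.
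\end{equation}
We use it three times.

First take $\psi=\Psi_k$. Then $\E[L_k-\Psi_k]\ge-C\kappa^2\Delta$ for each $k$, so \eqref{eq:mean} gives $|\bar m|^2\le C\kappa^2\Delta$. The right side of \eqref{eq:cm} is therefore at most $C\kappa\Delta$.

Next take $\psi=0$, and write $\bar s_k=\E s_k(W)$. By \eqref{eq:cm} and \eqref{eq:boot},
\[
\|(-s_k(W)-(k-1)\bar s_k)^+\|_p\le C\kappa\Delta.
\]
Taking means gives $\bar s_k\ge-C\kappa\Delta$ for every $k$. The mean of \eqref{eq:budget} then gives $|\bar s_k|\le C\kappa\Delta$. Hence $\|(-s_k(W))^+\|_p\le C\kappa\Delta$ for every $k$. Using \eqref{eq:budget} pointwise, we conclude that
\begin{equation}\label{eq:s}
\|s_k(W)\|_p\le C\kappa\Delta,\qquad\|\E_1L_k\|_p\le C\kappa\Delta.
\end{equation}

Last, take $k=K$ and $\psi=\pm cT(\omega)$ with $T\in\cT_2$. By \eqref{eq:cm}, \eqref{eq:boot}, and \eqref{eq:s},
\[
\|T(\xi)+(K-1)\E T(\xi)\|_p\le C\kappa\Delta.
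\]
Taking the mean bounds $|\E T(\xi)|$, and so $\|T(\xi)\|_p\le C\kappa\Delta$. A general matrix of norm one may be symmetrized, and its diagonal blocks contribute at most $2\sqrt n$ to the quadratic form.

Together with \eqref{eq:sup} and \eqref{eq:s}, this gives $\Delta\le C\kappa\Delta$. Fix $\eta\le\frac14$ so that $C\kappa<1$. Then \eqref{eq:sup} must fail, and $\Delta\le\kappa^{-2}(\Theta^++\sqrt N)\le Cz\sqrt N$.

Finally, $|\mu_k-kN|\le k|\bar s_k|+C\sqrt n\,|\bar m|=O(N^{3/4})$. Comparison with the triangular system \eqref{eq:tau} proves the claim about $n_k$.
\end{IEEEproof}

\subsection{Higher Moments of the Codebook}
Let $\bv_1,\dots,\bv_{\lceil\log N\rceil}$ be orthonormal eigenvectors of $\Sigma$ for its largest eigenvalues. The \emph{label} $\theta$ of a message is the list of the integer parts of $\langle\bv_i,\xi\rangle$, $i\le\lceil\log N\rceil$, and of $s_k(W)$, $k\in[K]$. There are at most $e^{C\log^2N}\le e^p$ labels. Put $m\triangleq\E[\xi|\theta]$.

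For each label, apply \eqref{eq:basic} to the unit vector in the direction of its value of $m$, and sum over the labels. Jensen's inequality gives $\E|m|^{2p}\le e^p\Delta^p$, that is,
\begin{equation}\label{eq:m}
\big\||m|^2\big\|_p\le e\Delta.
\end{equation}
The remaining eigenvalues of $\Sigma$ are at most $\Delta/\sqrt{\log N}$, and $|\langle\bv_i,\xi-m\rangle|\le1$. Hence, uniformly over $|\bv|\le1$,
\begin{equation}\label{eq:res}
\|\langle\bv,\xi-m\rangle\|_2=o(N^{1/4}).
\end{equation}
By interpolation with \eqref{eq:basic}, the same holds in $L^\nu$ for every fixed $\nu$.

Let $\bv^{[d]}$ be the off-diagonal part of $\bv^{\otimes d}$. For a random tensor $Z$, define
\[
\|Z\|_\wk\triangleq\sup_{|T|\le1}\|\langle T,Z\rangle\|_2=\sup_{\|h\|_2\le1}|\E[hZ]|.
\]
Its square is the largest eigenvalue of the second-moment matrix of $Z$. It is therefore multiplicative over tensor products of independent factors.

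\begin{lemma}\label{lem:high}
For each fixed $d\ge1$,
\[
\|\xi^{[d]}-m^{[d]}\|_\wk=o(N^{d/4}).
\]
By \eqref{eq:m}, both $\|\xi^{[d]}\|_\wk$ and $\|m^{[d]}\|_\wk$ are then $O(N^{d/4})$.
\end{lemma}
\begin{IEEEproof}
The case $d=1$ is \eqref{eq:res}. Let $d\ge2$, and assume the claim for smaller orders. If it fails for $d$, then along a subsequence there are functions $h(W)$ with $\|h\|_2\le1$ such that
\[
U=\E[h\,(\xi^{[d]}-m^{[d]})]
\]
has $|U|/N^{d/4}$ bounded away from zero. By telescoping, H\"older's inequality, \eqref{eq:basic}, and \eqref{eq:res},
\[
\big\|\E[h\,(\xi^{\otimes d}-m^{\otimes d})]\big\|_\inj=o(N^{d/4}).
\]
By Lemma~\ref{lem:chaos}(i), $T=U/|U|\in\cT_d$ therefore satisfies $\|T\|_\inj=o(1)$. Then $\|T(m)\|_2=o(N^{d/4})$ by \eqref{eq:m}. Since $|U|=\E[h(T(\xi)-T(m))]$, we obtain a contradiction once we show
\begin{equation}\label{eq:goal}
\|T(\xi)\|_2=o(N^{d/4}).
\end{equation}

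\emph{Step 1: the cross terms are negligible.} We claim that
\begin{equation}\label{eq:cross}
T(\omega)=\sum_{i=1}^KT(\xi_i)+\mathcal E,\qquad\|\mathcal E\|_2=o(N^{d/4}).
\end{equation}
By \eqref{eq:omega}, $\mathcal E$ is a bounded number of terms
\[
\langle T,\zeta^{\otimes d_0}\otimes\xi_1^{[d_1]}\otimes\dots\otimes\xi_K^{[d_K]}\rangle,\qquad d_0+\dots+d_K=d,\quad d_1,\dots,d_K<d.
\]
If $d_0=0$, the induction hypothesis lets us replace each $\xi_i$ by its conditional mean $m_i$ at an $L^2$ cost of $o(N^{d/4})$. The resulting term is at most $\|T\|_\inj\prod_i|m_i|^{d_i}$ in magnitude, which is also $o(N^{d/4})$ in $L^2$.

If $d_0\ge1$, condition on the messages. The term is an off-diagonal polynomial in $\zeta$, so its second moment is at most a constant times the sum of the squares of its coefficients. Each coefficient pairs a slice of $T$ with $\bigotimes_i\xi_i^{[d_i]}$, and the squared norms of the slices sum to one. By the induction hypothesis, the term has second moment $O(N^{(d-d_0)/2})$. This proves \eqref{eq:cross}.

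\emph{Step 2: the output statistic is usually small.} Let $\lambda/\sqrt N\to\infty$ so slowly that the bound in Lemma~\ref{lem:chaos}(ii) is $o(N^{d/4})$. Let $b$ be $e$ times that bound. Then $\mathbf q_K[|T(\omega)|>b]\le e^{-\lambda}$, so Lemma~\ref{lem:test} applies to $\psi=\lambda1\{|T(\omega)|>b\}$. Call $w$ \emph{good} if
\[
u(w)+4\,\E[L_K^2|W_1=w]^{1/2}<\lambda.
\]
The left side has $L^p$ norm $O(\sqrt N)$, so at most a fraction $e^{-p}$ of the messages are not good.

Condition on $W_1=w$ for a good $w$. By \eqref{eq:cond} and Chebyshev's inequality, $\psi<\lambda$ with probability at least $1-\eta-\frac1{16}$. On this event $|T(\omega)|\le b$. Let $S=\sum_{i\ge2}T(\xi_i)$. One more use of Chebyshev's inequality gives
\begin{equation}\label{eq:med}
\bbP\big[|T(\xi(w))+S|\le b(w)\big]\ge1-\eta-\tfrac18>\tfrac12,
\end{equation}
where $b(w)=b+4\,\E[\mathcal E^2|W_1=w]^{1/2}$. Note that $\|b(W)\|_2=o(N^{d/4})$.

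\emph{Step 3: identical encoders rule out cancellation.} The distribution of $S$ does not depend on $w$. Let $S_0$ be a median of it. An interval of probability greater than $\frac12$ contains $S_0$, so \eqref{eq:med} gives $|T(\xi(w))+S_0|\le b(w)$ for every good $w$. The other messages are negligible, because $|T(\xi)|\le(2n)^{d/2}$. Thus
\[
\|T(\xi)+S_0\|_2=o(N^{d/4}).
\]
Summing over $i\ge2$ gives $\|S+(K-1)S_0\|_2=o(N^{d/4})$. This variable has median $KS_0$, so $S_0=o(N^{d/4})$. Now \eqref{eq:goal} follows.
\end{IEEEproof}

\subsection{The Normal Approximation}
We need a form of the Cauchy--Schwarz inequality, proved in Appendix~\ref{app:tensor}.

\begin{lemma}\label{lem:cs}
Let $H_1,\dots,H_J$ be nonnegative functions, each of a subset of finitely many variables with finite ranges. Suppose that every variable occurs in at least two functions, and call it \emph{free} in the first two of them. Then
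\[
\sum_{\text{all variables}}\ \prod_jH_j\le\prod_j\max\Big(\sum_{\text{variables free in }H_j}H_j^2\Big)^{1/2},
\]
where the $j$th maximum is over the remaining variables of $H_j$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Along a subsequence, for each $k\in[K]$, the variable $(L_k-\Psi_k)/\sqrt{v_kN}$ converges in distribution to $\Lambda_k+\mathsf G$, where $\mathsf G$ is standard normal and independent of $\Lambda_k$. Moreover,
\begin{equation}\label{eq:limit}
|\Lambda_k|\le Cz\ \text{ almost surely},\qquad\sum_k\alpha_k\sqrt{v_k}\,\E\Lambda_k\le B-\delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $Z=R_k-\Psi_k=\sum_tf_t$, a balanced sum, and let $\hat s=\sum_i\lfloor s_k(W_i)\rfloor$. Then $L_k-\Psi_k=\hat s+Z+O(1)$, and $\hat s$ is a function of the labels $\theta_1,\dots,\theta_k$. Given the labels, draw new inputs independently over transmitters and times, with distributions $P^t+m_{i,t}$. Pass them through the channel, and let $\tilde Z$ be the resulting value of $\sum_tf_t$.

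\emph{Step 1: the moments agree.} We show that each fixed moment of $(\hat s+Z)/\sqrt N$ differs from that of $(\hat s+\tilde Z)/\sqrt N$ by $o(1)$. After expanding the powers of $\hat s$, it suffices to prove that
\begin{equation}\label{eq:moments}
\E\Big[\prod_{i\le k}h_i(\theta_i)\,(Z^\nu-\tilde Z^\nu)\Big]=o(N^{\nu/2})
\end{equation}
for each fixed $\nu$, whenever $\|h_i\|_2=O(1)$.

Group equal times in $Z^\nu$. This gives a bounded number of sums, over distinct times $t_1,\dots,t_r$, of $\prod_bf_{t_b}^{\nu_b}$, where $\sum_b\nu_b=\nu$. Average over the channel, and expand each $\E[f_{t_b}^{\nu_b}|X_{[k],t_b}]$ by \eqref{eq:exp}. Fix the subset $S_b$ and the input letters chosen in each factor.

The expectation now factors over the transmitters. Let $d_i$ be the number of sets $S_b$ that contain $i$. Transmitter $i$ contributes an entry of $\E[h_i\xi^{[d_i]}]$ in the case of $Z$, and the same entry of $\E[h_im^{[d_i]}]$ in the case of $\tilde Z$. By Lemma~\ref{lem:high}, the difference of these two arrays has Euclidean norm $o(N^{d_i/4})$. If all but $d$ of the indices of either array are fixed, the resulting slice has norm $O(N^{d/4})$, because the fixed coordinates are bounded and can be absorbed into $h_i$.

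Replace the arrays one transmitter at a time, and take absolute values. Apply Lemma~\ref{lem:cs}, listing first the difference array, then the arrays of the other transmitters, and then the coefficients from \eqref{eq:exp}. Treat the coefficient of the $b$th factor as follows. If $|S_b|\ge2$, bound it by a constant. If $|S_b|=1$, list it once. If $S_b=\emptyset$, list the square root of its magnitude twice.

Each free occurrence of $t_b$ in a transmitter's array costs a factor $O(N^{1/4})$. If $\nu_b=1$, so does each listed coefficient, by \eqref{eq:bal} and Lemma~\ref{lem:scale}. Thus $t_b$ costs $O(N^{1/2})$ in total. If $\nu_b\ge2$, each listed coefficient costs $O(N^{1/2})$, so $t_b$ costs $O(N)$. In both cases $t_b$ costs $O(N^{\nu_b/2})$. The difference array supplies an additional factor $o(1)$, which proves \eqref{eq:moments}.

\emph{Step 2: the limit for the new inputs.} Let $\Lambda_{k,N}=\E[\hat s+\tilde Z\mid\theta_{[k]}]/\sqrt{v_kN}$. By \eqref{eq:exp} and \eqref{eq:bal},
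\[
|\E[\tilde Z\mid\theta_{[k]}]|\le C\Big(\Delta+\sum_i|m_i|^2\Big).
\]
So $\|\Lambda_{k,N}\|_p\le Cz$ by \eqref{eq:m} and Lemma~\ref{lem:scale}. Since $p\to\infty$, along a subsequence $\Lambda_{k,N}$ converges in distribution to a variable $\Lambda_k$ with $|\Lambda_k|\le Cz$.

Given the labels, $\tilde Z$ is a sum of independent bounded variables. Its conditional variance is
\[
\sum_{j\le k}\ell_j\tilde V_k(P_j)+O\Big(\sqrt n\Big(|\bar m|+\sum_i|m_i|\Big)\Big),
\]
which equals $v_kN+o(N)$ in probability. By the Berry--Esseen theorem, $(\hat s+\tilde Z)/\sqrt{v_kN}$ converges in distribution to $\Lambda_k+\mathsf G$. By Hoeffding's inequality and the bound on $\Lambda_{k,N}$, each of its moments is bounded, so all its moments converge as well.

The limit has a finite moment generating function and is determined by its moments. Step 1 therefore gives the same limit for $(L_k-\Psi_k)/\sqrt{v_kN}$. Convergence of the first moments and \eqref{eq:mean} give the second part of \eqref{eq:limit}.
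\end{IEEEproof}

\subsection{Completion of the Proof}
Apply \eqref{eq:vh} with $\psi=\Psi_k$. By Lemma~\ref{lem:clt}, $\liminf e_k\ge\E Q(\Lambda_k)$ along the subsequence. If $\epsilon^*$ is small enough, then
\[
Q(x)\ge\epsilon_k-\varphi(z_k)(x-z_k)\qquad\text{for all }x\ge-Cz,
\]
with $C$ as in \eqref{eq:limit}. For $x\ge0$, this follows from the convexity of $Q$ on $[0,\infty)$. For $-Cz\le x<0$, the right side is at most $\epsilon^*+4(C+1)\epsilon^*\le\frac12$ by \eqref{eq:z}. Therefore
\[
\liminf\sum_k\beta_ke_k\ge\sum_k\beta_k\epsilon_k-\sum_k\alpha_k\sqrt{v_k}\,(\E\Lambda_k-z_k)\ge\sum_k\beta_k\epsilon_k+\delta.
\]
This contradicts \eqref{eq:lag} and proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Discussion of the Main Result}\label{sec:disc}
One might hope that \eqref{eq:main} holds for all regular channels whenever $\epsilon_k<\frac12$. It does not, even in first order. A transmitter can use its message to select a slot, and accept an error whenever two transmitters select the same one.

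\begin{example}[No universal $\epsilon^*$]
Let $K=2$, $\pi_0=0$, and $\cX=[L]\times[J]$, where $L\ge3$ and $J>L^{2L}$. Call the first coordinate of a letter its slot, and let $(1,1)$ be the silence symbol. The output always reveals the unordered pair of slots. It also reveals the unordered pair of letters, with probability one if the slots differ and with probability $\frac12$ if they agree. Condition (R1) holds: divide the revealed counts by this probability, and use zero otherwise.

The entropy of an unordered pair of draws from $P$ is $h(P)=2H(P)-(1-|P|^2)\log2$, which is strongly concave. Let $\sigma$ be the distribution of the slot, and let $P^{(s)}$ be the distribution of the second coordinate in slot $s$. Then
\[
I_2=h(\sigma)+\sum_s\Big[2\sigma_s(1-\sigma_s)H(P^{(s)})+\tfrac12\sigma_s^2h(P^{(s)})\Big].
\]
The uniform $P^{(s)}$ is optimal in each slot. With that choice, $I_2=h(\sigma)+2\log J-b|\sigma|^2$ for a constant $b\ge\log J$. Hence the uniform distribution is the unique maximizer $P_2$, the Hessian there is negative definite, and
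\[
I_2(P_2)\le2\log L+(2-1/L)\log J<2\log J.
\]
At $P_2$, symmetry gives $I_1=I(X_1;Y_2|X_2)$, so $I_2<2I_1$ by Lemma~\ref{lem:order}. Both $\tilde V_k(P_2)$ are positive, because the information density is random given two inputs in the same slot.

By \eqref{eq:rec}, $\alpha_1I_1(P_2)\le\pi_1$. So for small $\pi_1$, the function $G_1$ is a small perturbation of $G_2$, and the channel is regular. As $\pi_1\to0$, we have $A\to2/I_2(P_2)>1/\log J$.

Now let $M=(L-1)J^n$. A message consists of a slot $s\ne1$ and a word in $[J]^n$, which is sent uncoded in that slot. The first output reveals $k$. With decoding times $1$, $n$, and $n+1$, an error occurs only if two active transmitters select the same slot, which has probability $1/(L-1)$. The mean epoch length is at most $N/\log J+1$. For small $\pi_1$, \eqref{eq:main} therefore fails whenever $\epsilon_2\ge1/(L-1)$, and $L$ is arbitrary.
\end{example}

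\section{Conclusion}\label{sec:concl}
When the best input distribution depends on the load, a rateless random access code should change its distribution at the decoding times. The recursion \eqref{eq:rec} specifies how. For regular finite-alphabet channels and error probabilities satisfying \eqref{eq:small}, deterministic constant-composition codes that follow this schedule minimize the mean epoch length up to second order.

Several questions remain open. We have not determined the largest admissible $\epsilon^*$ or the third-order term. The converse uses (R1), which excludes channels such as that of Example~\ref{ex:or}, and the two-user examples in \cite{yt} suggest that some identifiability condition is needed. Continuous alphabets and a growing number of transmitters are not covered.

\appendices
\section{Proof of Lemma~\ref{lem:order}}\label{app:order}
Let $c_i=I(X_i;Y_k|X_{[i-1]})$. By symmetry and independence, $c_i=I(X_k;Y_k,X_{[i-1]})$, so $c_1\le\dots\le c_k$. The sum of all $k$ terms is $I_k(P)$, and the sum of the last $s$ terms is the left side of the lemma. This proves the inequality.

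Equality forces all $c_i$ to be equal. Then $I(X_1;X_2|Y_k)=c_2-c_1=0$, so $X_1$ and $X_2$ are conditionally i.i.d.\ given $Y_k$. For each $x$,
\[
P(x)^2=\bbP[X_1=X_2=x]=\E\big[\bbP[X_1=x|Y_k]^2\big].
\]
Thus $\bbP[X_1=x|Y_k]$ has zero variance. Hence $c_1=0$, and $I_k(P)=kc_1=0$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:chaos} and \ref{lem:cs}}\label{app:tensor}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:chaos}]
Color the times independently and uniformly with $d$ colors, and let $\Pi_i$ project onto the times of color $i$. If $U^\circ$ is the off-diagonal part of $U$, then
\[
\langle U^\circ,\bv_1\otimes\dots\otimes\bv_d\rangle=d^d\,\E\langle U,\Pi_1\bv_1\otimes\dots\otimes\Pi_d\bv_d\rangle.
\]
This proves (i).

For (ii), apply the identity with $U=T$ and $\bv_i=\omega$. For a fixed coloring, the vectors $\Pi_i\omega$ are independent under $\mathbf q_K$. A bounded centered vector in $\mathbb R^{\cX}$ is dominated in convex order by a constant multiple of a standard Gaussian vector. Replacing one block at a time, we bound the $L^\lambda$ norm of $T(\omega)$ by a constant times that of $\langle T,g_1\otimes\dots\otimes g_d\rangle$, where the $g_i$ are independent standard Gaussian vectors.

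Lata{\l}a's theorem \cite[Th.~1]{lat} states that for $\lambda\ge2$ the latter norm is at most
\[
C_d\sum_{\mathcal P}\lambda^{|\mathcal P|/2}\|T\|_{\mathcal P}.
\]
The sum is over partitions $\mathcal P$ of $[d]$, and $\|T\|_{\mathcal P}$ is the supremum of the pairing of $T$ with a product of unit tensors, one for each block. The partition into singletons gives $\|T\|_\inj$. Every other partition has at most $d-1$ blocks and satisfies $\|T\|_{\mathcal P}\le|T|\le1$. For $d=2$ the bound is at most $C\lambda$, which gives the exponential moment.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cs}]
Take the $\ell^2$ norm of $H_1\cdots H_j$ over the variables that have occurred exactly once among these factors. Sum the result over the variables that have occurred at least twice, and call this number $\Gamma_j$, with $\Gamma_0=1$.

To pass from $j$ to $j+1$, fix the variables that have already occurred twice. Take the $\ell^2$ norms over the variables that occur exactly once in $H_1\cdots H_{j+1}$. Then apply the Cauchy--Schwarz inequality to the variables whose second occurrence is in $H_{j+1}$. This shows that $\Gamma_{j+1}$ is at most $\Gamma_j$ times the $(j+1)$th factor on the right side of the lemma. Since $\Gamma_J$ is the left side, the lemma follows.
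\end{IEEEproof}

\end{document}
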